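# A short proof of the i.i.d. representation of Beran-weighted integrals in a censored regression model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopez (2011) estimated the joint law of covariates and a right-censored response by weighting the uncensored observations with Beran's estimator of the censoring distribution. His main theorem is an i.i.d. representation of the resulting integrals. It holds uniformly over a Donsker class of functions vanishing in the right tail and near the boundary of the support of the censoring index, under smoothness conditions in this index. We give a short proof of this theorem, based on a deterministic expansion of the product-limit map and two textbook maximal inequalities. Under the same conditions on the model and the class, the remainder is shown to be $O_P(h^2+n^{-1}h^{-1})$ whenever the bandwidth satisfies $h\to0$ and $nh^2\to\infty$. A version uniform in $h$ follows.

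**Key words:** Right censoring; Conditional Kaplan-Meier estimator; I.i.d. representation; Donsker class; Decoupling.

**Short title:** Representation of Beran-weighted integrals

## 1 Introduction

When a response $Y$ is censored independently, integrals with respect to the Kaplan-Meier estimator behave like sums of i.i.d. variables, see Stute (1995). In regression, the censoring variable often depends on the covariates $X$. For this situation, Lopez (2011) estimated $F(x,y)=\mathbb P(X\le x,Y\le y)$ by giving each uncensored observation a weight computed from the conditional Kaplan-Meier estimator of Beran (1981). His main result, Theorem 3.5, is an i.i.d. representation of integrals with respect to this estimator, uniform over a Donsker class. (We follow the numbering of his preprint of October 21, 2009.) Lopez, Patilea and Van Keilegom (2013) applied it to single-index models, and refer to the original for the proof. Ausset, Clémençon and Portier (2022) obtained deviation bounds for a leave-one-out version of the estimator, over bounded VC-type classes.

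Two difficulties have to be faced. The error made in linearizing Beran's estimator involves the integral of one empirical process against another, which is not bounded by the product of their uniform norms. Moreover, the weights are evaluated on the sample from which they are computed. The existing proofs treat these points through exponential inequalities for $U$-processes, or through entropy bounds for a class containing Beran's estimator.

Our purpose is to show that neither tool is needed. The linearization error is only averaged over the sample, so it suffices to bound its expectation at one fixed point. After a deterministic expansion, this is a variance computation. The second difficulty is removed by averaging over all splittings of the sample in two parts. Conditionally on one part, the linearized weight is a fixed bounded function, and the contraction principle applies. We obtain the theorem of Lopez under his assumptions, with a wider range of bandwidths and an explicit rate. As in the original, the distributions may have atoms, the envelope may be unbounded, and no entropy condition is placed on the class.

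Section 2 recalls the estimator and compares the methods of proof. The representation is stated and proved in section 3, and is made uniform in the bandwidth in section 4. Two elementary computations are deferred to section 6.

## 2 Model and estimation procedure

### 2.1 Regression model and description of the estimator

Let $X\in\mathbb R^d$ and $Y\in\mathbb R$, and let $C$ be a censoring variable with $\mathbb P(Y=C)=0$. Put $T=Y\wedge C$ and $\delta=\mathbf 1_{Y\le C}$. The data are $n$ independent copies $W_i$ of $W=(X,T,\delta)$, whose law is denoted by $P$. We write $V=(T,\delta)$ and $Z=g(X)$, where $g:\mathbb R^d\to\mathbb R$ is known. The identifiability conditions of Lopez (2011) are
$$Y\perp C\mid Z,\qquad \mathbb P(Y\le C\mid X,Y)=\mathbb P(Y\le C\mid Z,Y).\tag{2.1}$$
For $d=1$ and $Z=X$, they reduce to conditional independence.

Let $F(\cdot|z)$, $G(\cdot|z)$, $H(\cdot|z)$ and $F_z$ be the distribution functions of $Y$, $C$, $T$ and $(X,Y)$ given $Z=z$. Let $H_j(t|z)=\mathbb P(T\le t,\delta=j\mid Z=z)$, $S_z=1-G(\cdot|z)$ and $d\Lambda_z(s)=dG(s|z)/S_z(s-)$. Since $F(\cdot|z)$ and $G(\cdot|z)$ have no common atom, (2.1) gives
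$$\begin{gathered}1-H(s-|z)=[1-F(s-|z)]S_z(s-),\qquad dH_0(s|z)=[1-H(s-|z)]\,d\Lambda_z(s),\\ E[\delta\mid X,Y]=S_Z(Y-).\end{gathered}\tag{2.2}$$

We regard the product-limit formula as a map on measures. For a finite signed measure $\rho$ on $\mathbb R\times\{0,1\}$, define the mass at risk and the censored mass by
$$A_\rho(s)=\rho\big([s,\infty)\times\{0,1\}\big),\qquad N_\rho(s)=\rho\big((-\infty,s)\times\{0\}\big).$$
For a positive measure $\nu$, let $S_\nu(t)=\prod_{s\le t}\{1-dN_\nu(s)/A_\nu(s)\}$, understood as a product integral. Multiplying $\nu$ by a positive constant leaves $S_\nu$ unchanged.

Let $f_Z$ be the density of $Z$, let $K_h=h^{-1}K(\cdot/h)$ for a kernel $K$, and let $\mathbf e_v$ be the point mass at $v$. Set
$$\mu_z=f_Z(z)\,\mathbb P(V\in\cdot\mid Z=z),\qquad \hat\mu_z=\frac1n\sum_{j=1}^nK_h(Z_j-z)\,\mathbf e_{V_j}.$$
Then $S_{\mu_z}=S_z$ by (2.2), and $\hat S_z=S_{\hat\mu_z}$ is Beran's estimator of $S_z$. The estimator $\hat F$ of Lopez and its counterpart $\tilde F$ with known weights are given by
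$$\int\phi\,d\hat F=\frac1n\sum_{i=1}^n\frac{\delta_i\phi(X_i,T_i)}{\hat S_{Z_i}(T_i-)},\qquad \int\phi\,d\tilde F=\frac1n\sum_{i=1}^na_\phi(W_i),\qquad a_\phi(W)=\frac{\delta\,\phi(X,T)}{S_Z(T-)}.$$

### 2.2 Comparison with other approaches

Lopez (2011) first sharpens the representation of Beran's estimator due to Du and Akritas (2002), uniformly in $(t,z)$. This uses a decomposition into sixteen terms, the uniform rates of Einmahl and Mason (2005), and the inequality of Major (2006) for degenerate $U$-processes. He then bounds the bracketing numbers of a class of functions of $(t,z)$, and places Beran's estimator in this class through results on its derivatives. A further expansion removes the estimated density. Ausset, Clémençon and Portier (2022) work, as we do, with unnormalized kernel sums. They control their expansion by concentration inequalities for $U$-processes, under a VC-type assumption.

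The proof below uses none of these results. It needs no previous representation of Beran's estimator, no derivative of it, and no sharp uniform rate.

Its ingredients have the following origins.

- The plan (linearize, replace an empirical mean by an expectation, remove the smoothing) is the usual one for two-step estimators, see Newey and McFadden (1994, section 8).
- Lemma 3.1 rests on the Duhamel equation, see Gill and Johansen (1990).
- Degenerate $U$-statistics appear in the analysis of Kaplan-Meier integrals in Stute (1995). Higher order expansions of the product-limit map in $p$-variation norm are used, for instance, by Overgaard (2024).
- The crude uniform bound (3.7) is the argument of Nadaraya (1965).
- The splitting in Lemma 3.3 is the decoupling device of Bourgain and Tzafriri (1987), see also Vershynin (2018, section 6.1).

What we add is the form of the expansion in Lemma 3.1, and the observation that these elementary tools suffice.

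## 3 Asymptotic properties

Section 3.1 gives the assumptions. Section 3.2 contains the deterministic part of the argument and section 3.3 its probabilistic part. They are combined in section 3.4.

### 3.1 Assumptions

**Assumptions on the model.**

**Assumption 1** *$Z$ takes its values in a compact set $\mathcal Z$. Its density is bounded away from zero on $\mathcal Z$ and has two bounded derivatives on the interior.*

**Assumption 2** *For some real $\tau$, we have $H(\tau-|z)<1$ for all $z\in\mathcal Z$. On the interior of $\mathcal Z$, $H_0(t|z)$ and $H_1(t|z)$ have two derivatives in $z$, bounded uniformly in $z$ and $t<\tau$.*

Fix $\gamma>0$, and let $\mathcal Z_\gamma$ be the compact set of points at distance at least $\gamma$ from $\mathbb R\setminus\mathcal Z$.

**Assumption 3** *On $\mathcal Z_\gamma$, $G(t|z)$ has two derivatives in $z$, bounded uniformly in $z$ and $t<\tau$. The variation of $\partial_zG(\cdot|z)$ on $(-\infty,\tau)$ is bounded uniformly in $z\in\mathcal Z_\gamma$.*

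**Assumption on the kernel.**

**Assumption 4** *$K$ is an even, compactly supported probability density of class $C^2$.*

**Assumptions on the family of functions.**

**Assumption 5** *$\mathcal F$ is a Donsker class for the law of $(X,Y)$. It has a square integrable envelope $\Phi$, with $\Phi(x,y)=0$ unless $y<\tau$ and $g(x)\in\mathcal Z_\gamma$.*

**Assumption 6** *Let $\bar\phi_z(s)=\int\mathbf 1_{s<y}\,\phi(x,y)\,dF_z(x,y)$, with $\bar\phi_z=0$ for $z\notin\mathcal Z_\gamma$. The map $z\mapsto\bar\phi_z(s)$ has two derivatives, bounded uniformly in $z\in\mathbb R$, $s<\tau$ and $\phi\in\mathcal F$.*

These conditions follow from those of Theorem 3.5 in Lopez (2011). Our Assumptions 1, 2 and 4 are contained in his Assumptions 1 to 4. The envelope condition and our Assumption 6 come from his Assumption 6, since $\bar\phi_z(s)=K_\phi(z,\tau)-K_\phi(z,s)$ in his notation. Our Assumption 3 and the Donsker property come from his Assumption 7, where $\mathcal F\mathcal G$ is Donsker for a class $\mathcal G$ containing nonzero constants.

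Lopez writes the trimming distance as nonnegative, but he introduces it to exclude the boundary, and his bias bounds require it to be positive. It is stated as positive in Lopez, Patilea and Van Keilegom (2013). We take it so, and make no claim for $\gamma=0$. As usual, suprema over $\mathcal F$ are taken to be measurable.

We write $a\lesssim b$, or $a=O(b)$, if $|a|$ is at most $b$ times a constant depending only on the model, $K$, $\mathcal F$, $\tau$ and $\gamma$. By continuity and compactness, $f_Z$ is bounded on $\mathcal Z_{\gamma/2}$, and there is $c>0$ such that
$$A_{\mu_z}(\tau)=f_Z(z)[1-H(\tau-|z)]\ge2c\qquad\text{for all }z\in\mathcal Z_\gamma.$$
Hence $1/S_z(\tau-)$ and the mass of $d\Lambda_z$ on $(-\infty,\tau)$ are bounded on $\mathcal Z_\gamma$. In particular, $|a_\phi(W_i)|\lesssim\Phi_i$, where $\Phi_i=\delta_i\Phi(X_i,T_i)$.

### 3.2 An expansion of the conditional Kaplan-Meier estimator

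For a function of time, let $\|\cdot\|_\infty$ be its uniform norm up to time $\tau$, and let $\|\cdot\|_v$ be the sum of this norm and of its variation. If $m(t)=\int_{s<t}dm(s)$, then for $t\le\tau$,
$$\Big|\int_{s<t}a(s)\,dm(s)\Big|\le2\min\big(\|a\|_\infty\|m\|_v,\ \|a\|_v\|m\|_\infty\big).\tag{3.1}$$
The second bound is integration by parts. It requires no continuity, since a bounded monotone function is, up to a constant, a mixture of indicators of half-lines.

For a signed measure $\rho$, let $|\rho|$ be its total variation norm, and let
$$\|\rho\|=\sup_{s\le\tau}\big(|A_\rho(s)|+|N_\rho(s)|\big)\le|\rho|.$$
For $z\in\mathcal Z_\gamma$ and $t\le\tau$, define two linear forms and a bilinear form by
$$L_{z,t}(\rho)=\int_{s<t}\frac{S_z(s-)\,[dN_\rho(s)-A_\rho(s)\,d\Lambda_z(s)]}{S_z(s)A_{\mu_z}(s)},\qquad\theta_{z,t}(\rho)=\frac{A_\rho(t)}{A_{\mu_z}(t)},$$
$$Q_{z,t}(\rho,\sigma)=\int_{s<t}[L_{z,s}(\rho)+\theta_{z,s}(\rho)]\,dL_{z,s}(\sigma).$$
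They are set to zero for the other values of $(z,t)$. By (2.2), $L_{z,t}(\mu_z)=0$. By (3.1),
$$\|L_{z,\cdot}(\rho)\|_\infty+\|\theta_{z,\cdot}(\rho)\|_\infty\lesssim\|\rho\|,\qquad\|L_{z,\cdot}(\rho)\|_v+\|\theta_{z,\cdot}(\rho)\|_v\lesssim|\rho|,\tag{3.2}$$
and therefore
$$|Q_{z,t}(\rho,\sigma)|\lesssim\min\big(\|\rho\|\,|\sigma|,\ |\rho|\,\|\sigma\|\big).\tag{3.3}$$

**Lemma 3.1** *Under Assumptions 1 and 2, let $z\in\mathcal Z_\gamma$ and $t\le\tau$. Let $\nu=\mu_z+\rho$ be a positive measure with $\|\rho\|\le c$. Then $|\rho|\lesssim1$, $1/S_\nu(t-)\lesssim1$, and*
$$\frac{S_z(t-)}{S_\nu(t-)}-1=L_{z,t}(\rho)-Q_{z,t}(\rho,\rho)+O(\|\rho\|^2).$$

**Proof.** We have $A_\nu(\tau)\ge c$ and $|\nu|=A_\nu(-\infty)\le f_Z(z)+c$. Since $dN_\nu\le-dA_\nu$, we also have $S_\nu(t-)\ge\prod_{s<t}(1+dA_\nu/A_\nu)=A_\nu(t)/|\nu|$. This gives the first two claims.

Write $L(t)=L_{z,t}(\rho)=L_{z,t}(\nu)$, $\theta(t)=\theta_{z,t}(\rho)$ and $D(t)=1-S_\nu(t-)/S_z(t-)$. The product rule applied to $S_\nu/S_z$ gives the Duhamel equation
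$$D(t)=\int_{s<t}\frac{S_\nu(s-)}{S_z(s)}\Big[\frac{dN_\nu(s)}{A_\nu(s)}-d\Lambda_z(s)\Big]=\int_{s<t}(1+b)\,dL,\qquad 1+b=\frac{1-D}{1+\theta}.\tag{3.4}$$
The function $1+b(s)=S_\nu(s-)A_{\mu_z}(s)/[S_z(s-)A_\nu(s)]$ is a product of four bounded monotone functions. Hence (3.1) and (3.2) give $\|D\|_\infty\lesssim\|\rho\|$, and so $b=-(D+\theta)/(1+\theta)$ satisfies $\|b\|_\infty\lesssim\|\rho\|$.

It follows that the linearization error $e(t)=D(t)-L(t)=\int_{s<t}b\,dL$ is small in variation norm, namely $\|e\|_v\lesssim\|\rho\|$. Now $b=-(L+\theta)-e-b\theta$, so that
$$e(t)=-Q_{z,t}(\rho,\rho)-\int_{s<t}e\,dL-\int_{s<t}b\theta\,dL.$$
By (3.1), the two integrals are at most $2\|e\|_v\|L\|_\infty$ and $2\|b\theta\|_\infty\|L\|_v$ in absolute value. Both are $O(\|\rho\|^2)$. Finally, $S_z(t-)/S_\nu(t-)-1=D(t)+D(t)^2/[1-D(t)]$, and the last term is also $O(\|\rho\|^2)$. ■

### 3.3 Moment bounds

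We take two facts from empirical process theory. In both, $J$ is any subset of $\{1,\dots,n\}$.

First, if $\kappa(Z)$ is square integrable and $B$ ranges over the products of three intervals, then
$$E\sup_B\Big|\sum_{j\in J}\big\{\kappa(Z_j)\mathbf 1_B(Z_j,V_j)-E[\kappa(Z)\mathbf 1_B(Z,V)]\big\}\Big|^2\lesssim n\,E[\kappa(Z)^2].\tag{3.5}$$
This is the maximal inequality for a VC class of sets, with envelope $|\kappa|$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

Second, under Assumptions 1, 2 and 5, every fixed bounded measurable function $b$ satisfies
$$E\sup_{\phi\in\mathcal F}\Big|\sum_{i\in J}\Big\{a_\phi(W_i)b(W_i)-\int a_\phi b\,dP\Big\}\Big|\lesssim n^{1/2}\sup|b|.\tag{3.6}$$
Indeed, $a_\phi(W_i)b(W_i)=\lambda_i\phi(X_i,Y_i)$, where $\lambda_i$ does not depend on $\phi$ and $|\lambda_i|\lesssim\sup|b|$. Symmetrize with independent random signs $\varepsilon_i$. Conditionally on the sample, remove the $\lambda_i$ by the contraction principle, which states that $E\|\sum\varepsilon_i\lambda_ix_i\|\le\max|\lambda_i|\,E\|\sum\varepsilon_ix_i\|$ for fixed vectors $x_i$ of a normed space (Ledoux and Talagrand, 1991, Theorem 4.4). What remains is $E\sup_\phi|\sum_{i\in J}\varepsilon_i\phi(X_i,Y_i)|$. This is $O(n^{1/2})$ for any Donsker class with integrable envelope (van der Vaart and Wellner, 1996, Lemmas 2.3.6 and 2.3.11).

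Let $\mathcal K$ be the space of $C^1$ functions supported in $[-\gamma/2,\gamma/2]$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the Lebesgue norms. For $k\in\mathcal K$, consider the centered random measures
$$\alpha_z^J(k)=\frac1n\sum_{j\in J}\big\{k(Z_j-z)\mathbf e_{V_j}-E[k(Z-z)\mathbf e_V]\big\}.$$
Until section 4 we only need $k=K_h$, for which $\|k'\|_1$ and $\|k\|_2^2$ are both of order $1/h$.

**Lemma 3.2** *Under Assumptions 1 and 2, for all $k,k_1,k_2\in\mathcal K$ and all $J$,*
$$E\sup_z\|\alpha_z^J(k)\|\lesssim n^{-1/2}\|k'\|_1,\tag{3.7}$$
*and, for each fixed $z\in\mathcal Z_\gamma$ and $t\le\tau$,*
$$E\Big[\|\alpha_z^J(k_1)\|\,\|\alpha_z^J(k_2)\|+\big|Q_{z,t}\big(\alpha_z^J(k_1),\alpha_z^J(k_2)\big)\big|\Big]\lesssim n^{-1}\|k_1\|_2\|k_2\|_2.\tag{3.8}$$

The proof consists of (3.5) and a variance computation, and is given in section 6.1.

The next lemma is the only place where the Donsker property is used. For $w=(x,t,\delta)$ we write $z=g(x)$. Put $b_j(w)=L_{z,t}(\alpha_z^{\{j\}}(k))$ and
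$$U(\phi,k)=\frac1n\sum_{i\ne j}\Big\{a_\phi(W_i)b_j(W_i)-\int a_\phi b_j\,dP\Big\}.$$

**Lemma 3.3** *Under Assumptions 1, 2 and 5, $E\sup_{\phi\in\mathcal F}|U(\phi,k)|\lesssim n^{-1}\|k'\|_1$ for all $k\in\mathcal K$.*

**Proof.** Let $b_J=\sum_{j\in J}b_j$. For $i\ne j$, one quarter of the subsets $J$ of $\{1,\dots,n\}$ contain $j$ but not $i$. Hence
$$U(\phi,k)=\frac4n\cdot\frac1{2^n}\sum_J\ \sum_{i\notin J}\Big\{a_\phi(W_i)b_J(W_i)-\int a_\phi b_J\,dP\Big\}.$$
Given $(W_j)_{j\in J}$, the function $b_J$ is fixed, so (3.6) applies to the inner sum. The expectation of its supremum over $\mathcal F$ is therefore $O(n^{1/2}E\sup|b_J|)$. By (3.2) and (3.7), this is $O(\|k'\|_1)$. ■

### 3.4 Uniform i.i.d. representation

Define
$$M_i(t)=(1-\delta_i)\mathbf 1_{T_i\le t}-\int_{s\le t}\frac{\mathbf 1_{T_i\ge s}\,dG(s|Z_i)}{1-G(s-|Z_i)},\qquad\Psi_i(\phi)=\int_{s<\tau}\frac{\bar\phi_{Z_i}(s)\,dM_i(s)}{[1-F(s-|Z_i)][1-G(s|Z_i)]}.$$
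Lopez defines $\bar\phi$ with $s\le y$ in place of $s<y$. This gives the same $\Psi_i$, since almost surely $dM_i$ charges no atom of $F(\cdot|Z_i)$.

**Theorem 3.4** *In the model of section 2.1, let Assumptions 1 to 6 hold, and let $h\to0$ with $nh^2\to\infty$. Then*
$$\int\phi\,d(\hat F-\tilde F)=\frac1n\sum_{i=1}^n\Psi_i(\phi)+R_n(\phi),\qquad\sup_{\phi\in\mathcal F}|R_n(\phi)|=O_P\Big(h^2+\frac1{nh}\Big).$$
*In particular, the remainder is $o_P(n^{-1/2})$ if also $nh^4\to0$.*

Lopez assumes that $nh^{3+\eta}/\log n\to\infty$ for some $\eta\in(0,1)$ and that $nh^4\to0$, so this contains his Theorem 3.5. Up to a logarithm, which is removed here, the rate is the one he gives for VC classes in his Theorem 3.6.

To identify the leading term, let $\psi_\phi(z,v)=f_Z(z)\int\phi(x,y)L_{z,y}(\mathbf e_v)\,dF_z(x,y)$. By Fubini's theorem, for $v=(t,\delta)$,
$$\psi_\phi(z,v)=(1-\delta)S_z(t-)p_z(t)-\int_{s\le t}p_z(s)\,dG(s|z),\qquad p_z(s)=\frac{\bar\phi_z(s)}{S_z(s)[1-H(s-|z)]},\tag{3.9}$$
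where $p_z(s)=0$ if $s\ge\tau$ or $z\notin\mathcal Z_\gamma$. In view of (2.2), $\psi_\phi(Z_i,V_i)=\Psi_i(\phi)$. The following Taylor estimate is checked in section 6.2.

**Lemma 3.5** *Let $\bar\Phi(z)=\int\Phi\,dF_z$. Under Assumptions 1 to 6, for all $\phi\in\mathcal F$, $z\in\mathcal Z$, $u>0$ and all $v$,*
$$|\psi_\phi(z+u,v)+\psi_\phi(z-u,v)-2\psi_\phi(z,v)|\lesssim u^2[1+\bar\Phi(z)].$$

**Proof of Theorem 3.4.** Let $r=h^2+(nh)^{-1}$, and take $n$ so large that $r\le1$ and $K_h\in\mathcal K$. For $z\in\mathcal Z_\gamma$, put $\bar\mu_z=E\hat\mu_z=\int K(u)\mu_{z+hu}\,du$. Since $K$ is even, Assumptions 1 and 2 give
$$\|\bar\mu_z-\mu_z\|\lesssim h^2.\tag{3.10}$$
By (3.7), $\sup_z\|\hat\mu_z-\bar\mu_z\|=O_P(n^{-1/2}h^{-1})=o_P(1)$. The event
$$\Omega_n(h)=\Big\{\sup_{z\in\mathcal Z_\gamma}\|\hat\mu_z-\mu_z\|\le c\Big\}$$
thus has probability tending to one, and we work on it.

*Step 1: linearization.* By definition,
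$$\int\phi\,d(\hat F-\tilde F)=\frac1n\sum_{i=1}^na_\phi(W_i)\Big[\frac{S_{Z_i}(T_i-)}{\hat S_{Z_i}(T_i-)}-1\Big],$$
and only the indices with $Z_i\in\mathcal Z_\gamma$ and $T_i<\tau$ contribute. Let $\alpha_i(k)$ be $\alpha_z^J(k)$ taken at $z=Z_i$ and $J=\{j:j\ne i\}$, and let $\alpha_i=\alpha_i(K_h)$. Write
$$\rho_i=\hat\mu_{Z_i}-\mu_{Z_i}=\alpha_i+\beta_i.$$
Here $\beta_i$ is the sum of the bias (3.10) and of the centered term $j=i$, whose total variation is $O(1/(nh))$. Thus $\|\beta_i\|\lesssim r$ and $|\beta_i|\lesssim1$. Lemma 3.1 gives $|\rho_i|\lesssim1$, hence $|\alpha_i|\lesssim1$. With $Q_i=Q_{Z_i,T_i}$, (3.3) yields
$$Q_i(\rho_i,\rho_i)-Q_i(\alpha_i,\alpha_i)=Q_i(\beta_i,\rho_i)+Q_i(\alpha_i,\beta_i)=O(r).$$
Also $L_{Z_i,T_i}(\beta_i)=O(r)$ and $\|\rho_i\|^2\lesssim\|\alpha_i\|^2+r$. Lemma 3.1 now shows that
$$\int\phi\,d(\hat F-\tilde F)=\frac1n\sum_{i=1}^na_\phi(W_i)L_{Z_i,T_i}(\alpha_i)+O\Big(\frac rn\sum_{i=1}^n\Phi_i+\Gamma(K_h,K_h)\Big),\tag{3.11}$$
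where
$$\Gamma(k_1,k_2)=\frac1n\sum_{i=1}^n\Phi_i\Big\{\|\alpha_i(k_1)\|\,\|\alpha_i(k_2)\|+\big|Q_i\big(\alpha_i(k_1),\alpha_i(k_2)\big)\big|\Big\}.$$
This quantity does not involve $\phi$. Conditioning its $i$-th term on $W_i$ and applying (3.8), we get
$$E\,\Gamma(k_1,k_2)\lesssim n^{-1}\|k_1\|_2\|k_2\|_2.\tag{3.12}$$

*Step 2: from the empirical mean to the expectation.* The main term of (3.11) is exactly
$$U(\phi,K_h)+\frac{n-1}n\int a_\phi(w)L_{z,t}(\hat\mu_z-\bar\mu_z)\,dP(w).$$
The integral is bounded on $\Omega_n(h)$, so the factor $(n-1)/n$ can be dropped at cost $O(1/n)$. Moreover, $L_{z,t}(\bar\mu_z)=L_{z,t}(\bar\mu_z-\mu_z)=O(h^2)$. Up to $O(r)$, the second term is therefore
$$\begin{aligned}\int a_\phi(w)L_{z,t}(\hat\mu_z)\,dP(w)&=\iint\phi(x,y)L_{z,y}(\hat\mu_z)\,dF_z(x,y)\,f_Z(z)\,dz\\&=\frac1n\sum_{j=1}^n\int K(u)\,\psi_\phi(Z_j+hu,V_j)\,du,\end{aligned}\tag{3.13}$$
where the first equality uses the last identity of (2.2).

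*Step 3: removal of the smoothing.* Since $K$ is even, Lemma 3.5 shows that the $j$-th integral in (3.13) equals $\Psi_j(\phi)+O(h^2[1+\bar\Phi(Z_j)])$.

Together, the three steps give, on $\Omega_n(h)$,
$$\sup_{\phi\in\mathcal F}|R_n(\phi)|\lesssim\frac rn\sum_{i=1}^n[1+\Phi_i+\bar\Phi(Z_i)]+\Gamma(K_h,K_h)+\sup_{\phi\in\mathcal F}|U(\phi,K_h)|.\tag{3.14}$$
By the integrability of $\Phi$, (3.12) and Lemma 3.3, the right-hand side has expectation $O(r)$. Markov's inequality completes the proof. ■

## 4 Application to data-driven bandwidths

Lopez states his theorem for $h$ in an interval $\mathcal H=[h_{\min},h_{\max}]$. The bounds above also give uniformity over such an interval.

**Proposition 4.1** *In the model of section 2.1, let Assumptions 1 to 6 hold, and let $h_{\max}\to0$ and $nh_{\min}^2\to\infty$. Then*
$$\sup_{h\in\mathcal H}\ \sup_{\phi\in\mathcal F}|R_n(\phi)|=O_P\Big(h_{\max}^2+\frac1{nh_{\min}}\Big).$$

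**Proof.** Let $\tilde K(u)=(uK(u))'$ and $\tilde K_s=s^{-1}\tilde K(\cdot/s)$, so that $\partial_sK_s=-\tilde K_s/s$. Then
$$K_h=K_{h_{\max}}+\int_h^{h_{\max}}\tilde K_s\,\frac{ds}s=\int_{s\ge h}k_s\,d\pi(s).$$
Here $\pi$ is the measure $ds/s$ on $\mathcal H$ plus a unit mass at $h_{\max}$, and $k_s=\tilde K_s$ except that $k_{h_{\max}}=K_{h_{\max}}$. For large $n$ all the $k_s$ belong to $\mathcal K$, and
$$\int\|k_s'\|_1\,d\pi(s)\lesssim h_{\min}^{-1},\qquad\int\|k_s\|_2\,d\pi(s)\lesssim h_{\min}^{-1/2}.$$

Every seminorm $q$ on $\mathcal K$ which is continuous for the uniform norm satisfies $\sup_{h\in\mathcal H}q(K_h)\le\int q(k_s)\,d\pi(s)$. For a fixed sample, this applies to $\sup_z\|\alpha_z^J(\cdot)\|$, to $\sup_\phi|U(\phi,\cdot)|$, and to each argument of $\Gamma$. Taking expectations and using (3.7), Lemma 3.3 and (3.12), we obtain
$$E\sup_{h,z}\|\hat\mu_z-\bar\mu_z\|\lesssim\frac1{n^{1/2}h_{\min}},\qquad E\sup_{h,\phi}|U(\phi,K_h)|+E\sup_h\Gamma(K_h,K_h)\lesssim\frac1{nh_{\min}}.$$
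By the first bound and (3.10), the events $\Omega_n(h)$, $h\in\mathcal H$, hold simultaneously with probability tending to one. The second bound and (3.14) then give the result. ■

Suppose in addition that $nh_{\max}^4\to0$. The representation then holds with remainder $o_P(n^{-1/2})$ for any data-dependent bandwidth which belongs to $\mathcal H$ with probability tending to one. The variable $a_\phi(W_1)$ is square integrable with mean $\int\phi\,dF$. The variable $\Psi_1(\phi)$ is bounded, and it is centered because $L_{z,y}(\mu_z)=0$. Hence, for such a bandwidth and each $\phi\in\mathcal F$,
$$n^{1/2}\int\phi\,d(\hat F-F)\Rightarrow\mathcal N\big(0,\operatorname{Var}[a_\phi(W_1)+\Psi_1(\phi)]\big).$$

## 5 Conclusion

The representation of Lopez (2011) requires little information on Beran's estimator. A deterministic second order expansion, a moment bound at a fixed point and a crude uniform bound on kernel sums are enough. The complexity of the class of functions enters only once, through the contraction principle. We have kept the truncation in time, the trimming at the boundary and the smoothness in the index from the original statement, and have not tried to remove them.

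## 6 Technicalities

### 6.1 Proof of Lemma 3.2

Write $k(Z_j-z)=\int k'(y-z)\mathbf 1_{y\le Z_j}\,dy$. By Fubini's theorem, for every $z$,
$$\|\alpha_z^J(k)\|\le\frac{2\|k'\|_1}n\sup_B\Big|\sum_{j\in J}\big\{\mathbf 1_B(Z_j,V_j)-E\,\mathbf 1_B(Z,V)\big\}\Big|.$$
Thus (3.7) follows from (3.5) with $\kappa=1$.

Now fix $z\in\mathcal Z_\gamma$ and $t\le\tau$. Since $f_Z$ is bounded on $\mathcal Z_{\gamma/2}$, we have $E[k(Z-z)^2]\lesssim\|k\|_2^2$. So (3.5) with $\kappa=k(\cdot-z)$ gives $E\|\alpha_z^J(k)\|^2\lesssim n^{-1}\|k\|_2^2$, and the Cauchy-Schwarz inequality bounds the first term of (3.8).

For the second term, let $\xi_j=\alpha_z^{\{j\}}(k_1)$ and $\zeta_j=\alpha_z^{\{j\}}(k_2)$. These measures are centered, with
$$E|\xi_j|^2\lesssim n^{-2}\|k_1\|_2^2,\qquad E|\zeta_j|^2\lesssim n^{-2}\|k_2\|_2^2.$$
We have to bound $\sum_{j,l\in J}q_{jl}$, where $q_{jl}=Q_{z,t}(\xi_j,\zeta_l)$. By (3.3), $|q_{jl}|\lesssim|\xi_j|\,|\zeta_l|$. The diagonal therefore satisfies $E\sum_j|q_{jj}|\lesssim n^{-1}\|k_1\|_2\|k_2\|_2$.

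For $j\ne l$, $q_{jl}$ is the integral of the bounded function $Q_{z,t}(\mathbf e_v,\mathbf e_{v'})$ against $\xi_j\otimes\zeta_l$. It has conditional mean zero given either $W_j$ or $W_l$. Among the other off-diagonal terms, it is thus orthogonal to all except possibly $q_{lj}$, and
$$E\Big(\sum_{j\ne l}q_{jl}\Big)^2\le2\sum_{j\ne l}E\,q_{jl}^2\lesssim\sum_{j\ne l}E|\xi_j|^2\,E|\zeta_l|^2\lesssim n^{-2}\|k_1\|_2^2\|k_2\|_2^2.$$
This proves (3.8). ■

### 6.2 Proof of Lemma 3.5

Suppose first that $[z-u,z+u]$ contains a point outside the closed set $\mathcal Z_\gamma$. At this point $\bar\phi$ and $\partial_z\bar\phi$ vanish. By Assumption 6, $\|\bar\phi_{z'}\|_\infty\lesssim u^2$ for all $z'$ in the segment, and (3.9) shows that each of the three terms is $O(u^2)$.

Suppose now that the segment lies in $\mathcal Z_\gamma$. For a function $q$ of $z$, write $\Delta_\pm q=q(z\pm u)-q(z)$ and $\Delta^2q=\Delta_+q+\Delta_-q$. For any bilinear product,
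$$\Delta^2(q_1q_2)=(\Delta^2q_1)\,q_2(z)+q_1(z)\,\Delta^2q_2+\sum_\pm\Delta_\pm q_1\,\Delta_\pm q_2.\tag{6.1}$$
Consider the functions which are bounded on the segment and satisfy $\Delta_\pm q=O(u)$ and $\Delta^2q=O(u^2)$. By (6.1), this property is preserved by products, and by reciprocals of functions bounded away from zero. It also passes to pointwise limits when the constants are uniform. By Assumptions 2, 3 and 6, it therefore holds for $G(s|z)$, $p_z(s)$ and $S_z(s-)p_z(s)$, uniformly in $s<\tau$ and $\phi$. This settles the first term of (3.9).

For the second term, apply (6.1) to the bilinear form $(p,G)\mapsto\int_{s<\tau}\mathbf 1_{s\le t}\,p\,dG$. By (3.1), its second difference is at most a constant times
$$\|\Delta^2p\|_\infty+\|p_z\|_v\,\|\Delta^2G\|_\infty+\sum_\pm\|\Delta_\pm p\|_\infty\,\|\Delta_\pm G\|_v,$$
the norms being taken on $(-\infty,\tau)$. We have $\|p_z\|_v\lesssim\|\bar\phi_z\|_v\le2\bar\Phi(z)$. Also $\|\Delta_\pm G\|_v\lesssim u$, by integrating the bounds on $\partial_zG$ of Assumption 3 along the segment. The sum is thus $O(u^2[1+\bar\Phi(z)])$. ■
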